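# The Modality Reversal Principle: Towards the Optimal Teacher for Crossmodal Knowledge Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

The modality focusing hypothesis (MFH) attributes the success of crossmodal knowledge distillation (KD) to features that teacher and student share, and it suggests deleting the teacher's modality-specific features. We ask whether deletion is optimal. We prove that it is when the student ignores the true labels. Once the labels enter the loss, the teacher should instead keep these features and *reverse* them. For the Gaussian model and logistic student used to introduce MFH, we find the asymptotically optimal teacher among all functions of the teacher's input. With no shared decisive features and equal loss weights, it is the Bayes classifier with its classes swapped. We then prove matching finite-sample bounds. If $\alpha$ and $\beta$ are the shares of signal specific to the teacher and the student, the best teacher needs $\Theta(\sqrt{1+\alpha/\beta})$ times fewer samples than the best modality-general teacher. No algorithm for learning a linear student from both modalities does better. Being wrong is also necessary: unless the training targets are saturated, a teacher that saves a factor $M$ has AUC $O(1/M)$ given the shared features.

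## 1 Introduction

In KD, a student is trained on a mixture of true labels and teacher predictions (Hinton et al., 2015). In crossmodal KD the two models receive different inputs, such as audio and video (Gupta et al., 2016). Part of the teacher's evidence is then invisible to the student.

Xue et al. (2023) describe this situation by the modality Venn diagram (MVD). It splits the decisive features into a modality-general part and two modality-specific parts. Their hypothesis, MFH, predicts that the student improves as the teacher relies more on the general part. They confirm experimentally that removing the teacher's specific features helps, even when it lowers the teacher's accuracy.

This shows that deleting specific features is better than using them in the usual way. It leaves open what the best teacher does with them. We answer this by optimizing over all teachers while keeping the standard KD loss. Our contributions are as follows.

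- We prove that deletion is optimal for every student trained without labels. For convex students it is also optimal among teachers that read their evidence in the correct direction (Theorem 1).
- We find the asymptotically optimal teacher in the Gaussian MVD. It is uncorrelated with every general feature and decreases with its specific evidence (Theorem 2).
- We determine, up to absolute constants, how many samples the student needs after any part of the teacher's specific features is deleted (Theorem 3).
- We show that a large gain over modality-general teachers forces the teacher to rank almost all comparable pairs of examples in the wrong order (Theorem 4).

## 2 Related Work

### 2.1 Unimodal KD

Menon et al. (2021) show that Bayes class probabilities reduce the variance of the student's objective, and Safaryan et al. (2023) view KD as partial variance reduction. Yuan et al. (2020) observe that poor teachers can help, which they explain by label smoothing. These teachers share the student's input. The gain studied here cannot be obtained by smoothing or other regularization, since our lower bound covers every algorithm that lacks the teacher's specific features.

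### 2.2 Crossmodal KD

Recent methods follow MFH by subtracting the specific component from the teacher's logits (Li et al., 2026). Xie et al. (2025) give a sufficient condition for a small KD weight to help in Gaussian regression. They assume that the teacher is nonnegatively correlated with the label.

The closest analysis is by Jo & Um (2026). For a fixed teacher, squared loss and a student linear in its targets, they derive the exact gain and the best mixing weight. Their identity shows that covariance between the teacher and the label residual lowers the gain. We optimize the teacher itself under the constraint that it outputs probabilities. We also treat cross-entropy training and classification error, and prove matching lower bounds.

### 2.3 Training-Only Features and Variance Reduction

Cancelling noise with a negatively correlated variable is classical (Hammersley & Morton, 1956), and it is the mechanism behind our upper bounds. It is also known that training-only features can explain away label noise in linear regression, through a model that sees *both* inputs (Collier et al., 2022; Yang et al., 2022; Xia & Wainwright, 2024).

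A crossmodal teacher sees only its own input, as in Lopez-Paz et al. (2016). When that input is independent of the student's, Yang et al. (2022) regard its predictions as pure noise. Provodin et al. (2024) argue that conclusive theoretical evidence of transfer from privileged information is lacking. We prove an unbounded gain in this independent case.

## 3 On the Optimality of Modality-General Teachers

Let $z^0,z^{sa},z^{sb}$ be independent feature blocks. The teacher's input is $x^a=(z^0,z^{sa})$, the student's is $x^b=(z^0,z^{sb})$, and the label is $y\in\{0,1\}$. A *teacher* is a measurable function $T(x^a)\in[0,1]$, fixed before the student's $n$ i.i.d. samples are drawn. It is *modality-general* if it depends only on $z^0$. The Bayes teacher is $\eta=\Pr(y=1\mid x^a)$.

The student minimizes $\rho\mathcal L_{task}+(1-\rho)\mathcal L_{kd}$, where the two terms are the cross entropy with $y$ and the KL divergence from $T$. Up to a constant, this is the cross entropy with the target

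$$U=\rho y+(1-\rho)T.$$

In the *Gaussian MVD*, all features are standard Gaussian and

$$y=\mathbf 1\{G+A+B>0\},\qquad G=w_0^\top z^0,\quad A=w_a^\top z^{sa},\quad B=w_b^\top z^{sb}.$$

The variances of $G,A,B$ are $\gamma,\alpha,\beta$, with $\alpha+\beta+\gamma=1$ and $\alpha,\beta>0$. This is the synthetic model of Xue et al. (2023). Their $\alpha,\beta,\gamma$ count decisive coordinates and are the expectations of ours under their random weights.

Let $d_0,d_b$ be the dimensions of $z^0,z^{sb}$, and let $d=d_0+d_b$. The *logistic student* classifies by the sign of $\hat\theta^\top x^b$, where $\hat\theta$ minimizes

$$L_n(\theta)=\frac1n\sum_{i=1}^n\left[\ln\big(1+e^{\theta^\top x_i^b}\big)-U_i\,\theta^\top x_i^b\right].$$

If there is no unique minimizer, it guesses at random. Let $\mathcal E_n(T)$ be its expected error minus the Bayes error of modality $b$.

As a case study, take $\rho=1/2$, $d\ge2$ and no shared features ($d_0=0$). MFH predicts that no teacher is useful here. Let $p_T$ be the probability that the teacher assigns to the true class. Appendix C shows that

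$$n\,\mathcal E_n(T)\longrightarrow\frac{d-1}{\sqrt{\alpha\beta}}\left(\mathbb E\,p_T^2-b\right),\tag{1}$$

where $b$ does not depend on $T$ and $|b|\le\beta/2$.

**Table 1.** Three teachers at $\alpha=0.99$, $\beta=0.01$, computed from closed forms. A smaller $\mathbb E\,p_T^2$ means a better student.

| Teacher | Teacher accuracy | $\mathbb E\,p_T^2$ |
|---|---|---|
| Bayes, $T=\eta$ | 96.8% | 0.932 |
| Best modality-general, $T=1/2$ | 50.0% | 0.250 |
| Classes swapped, $T=1-\eta$ | 3.2% | 0.023 |

Deletion improves on the Bayes teacher, as MFH predicts. Swapping the classes cuts the remaining excess error by roughly another factor of ten. For a teacher with hard outputs, $\mathbb E\,p_T^2$ is its accuracy, so the student's error *increases* with teacher accuracy. This leads to our question: *What should a teacher do with features that its student cannot see?*

## 4 Proposed Approach

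### 4.1 Aligned and Reversed Teachers

We first work without Gaussian assumptions. In a *monotone MVD*, $z^{sa}=(A,\zeta)$, where $A$ is a real variable with continuous distribution function $F$ and is independent of $\zeta$. Given all features, $y=1$ has probability $\psi(A,x^b)$, which is nondecreasing in $A$. The Gaussian MVD is an example.

A teacher is *aligned* if it is nondecreasing in $A$, and *reversed* if it is nonincreasing in $A$. The Bayes teacher is aligned.

Let $Q(z^0,\cdot)$ be the quantile function of $T$ given $z^0$. Define

$$\bar T=\mathbb E[T\mid z^0],\qquad T^\uparrow=Q(z^0,F(A)),\qquad T^\downarrow=Q(z^0,1-F(A)).$$

The teacher $\bar T$ deletes the specific features. The teachers $T^\uparrow$ and $T^\downarrow$ keep the joint law of $(x^b,T)$ unchanged and alter only its relation to the label.

### 4.2 The Modality Reversal Principle

To the student, the effect of $A$ on the label is noise. An aligned teacher repeats this noise in the target. A modality-general teacher leaves it alone, and a reversed teacher subtracts it.

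**The Modality Reversal Principle.** *When the student is also trained on true labels, the teacher should use its modality-specific decisive features in the direction opposite to the label.*

A *student* is now any rule that maps $(x_i^b,U_i)_{i\le n}$ to a predictor. Let $\Lambda\ge0$ be its test loss as a function of these data, and let $\mathcal R_n(T)=\mathbb E\Lambda$. The student is *convex* if $\Lambda$ is finite and convex in each $U_i$ separately. Examples are nearest-neighbor averaging and kernel ridge regression, evaluated with a finite convex loss.

**Theorem 1** (Deletion and reversal). *In a monotone MVD, the following hold for every $n$.*

*(a) If $\rho=0$, $\Lambda$ is bounded and $z^0$ has no atoms, then the infimum of $\mathcal R_n$ over modality-general teachers equals its infimum over all teachers.*

*(b) If $\rho<1$, the student is convex and $T$ is aligned, then $\mathcal R_n(\bar T)\le\mathcal R_n(T)$.*

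*(c) If $\rho<1$ and the student is convex, then $\mathcal R_n(T^\downarrow)\le\mathcal R_n(T)\le\mathcal R_n(T^\uparrow)$ for every $T$.*

The proof is in Appendix A.

### 4.3 Implications

Parts (a) and (b) are rigorous forms of MFH. They suggest why experiments with ordinarily trained teachers favor deletion. By part (c), the Bayes teacher is the worst among all teachers with its law given $z^0$. In the Gaussian MVD it equals $\Phi((G+A)/\sqrt\beta)$, and the best of these teachers is $\Phi((G-A)/\sqrt\beta)$. Only the specific evidence changes sign, so reversal differs from using a negative KD weight.

Theorem 1 does not quantify the gain, and it does not cover the classification error of the logistic student. We address both points next.

## 5 Results on the Gaussian MVD

### 5.1 Setup

Let $w=(w_0,w_b)$ and $s=\|w\|=\sqrt{1-\alpha}$. A linear classifier at angle $\phi$ from $w$ has error $\frac1\pi\arccos(s\cos\phi)$.

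Write $\sigma$ for the sigmoid, $N$ for a standard Gaussian, $h(t)=\mathbb E\sigma'(tN)$ and $c_0=1/\sqrt{2\pi}$. For $0<\rho<1$, define $k>0$, $q$ and $\bar q$ by

$$k\,h(ks)=\rho c_0,\qquad q=\sigma(k(G+B)),\qquad \bar q=\mathbb E[q\mid z^0].$$

Thus $q$ is the student's large-sample prediction under a constant teacher. We write $\operatorname{clip}$ for projection onto $[0,1]$.

### 5.2 The Optimal Teacher

Let $P$ be the orthogonal projection onto $w^\perp$. Put $W=\|Px^b\|^2$ and $V(T)=\mathbb E[W(U-q)^2]$.

**Theorem 2** (Optimal teacher). *Let $d_b\ge2$ and $0<\rho<1$.*

*(a) If $\mathbb E[Tz^0]\ne0$, then $\liminf_n\mathcal E_n(T)>0$. Otherwise*

$$n\,\mathcal E_n(T)\longrightarrow\frac{V(T)}{\rho^2\sqrt{\alpha(1-\alpha)}}.$$

*(b) There is $\lambda\in\mathbb R$ such that*

$$T^\star=\operatorname{clip}\left(\frac{\mathbb E[W(q-\rho y)\mid x^a]+\lambda G}{(1-\rho)\,\mathbb E[W\mid x^a]}\right)\tag{2}$$

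*satisfies $\mathbb E[T^\star z^0]=0$. Every sequence of teachers has $\liminf_n n\mathcal E_n(T_n)\ge\lim_n n\mathcal E_n(T^\star)$. If $n\mathcal E_n(T_n)$ converges to this value, then $T_n\to T^\star$ in $L^2$.*

*(c) The teacher $T^\star$ is reversed, and no sequence of aligned teachers attains its limit. If $\gamma=0$, then $T^\star=\operatorname{clip}\big((\frac12-\rho\eta)/(1-\rho)\big)$, which equals $1-\eta$ at $\rho=1/2$.*

Modality-general teachers are aligned, so they are strictly suboptimal for every $\gamma$. At large sample sizes, correlation with the general features only biases the student. The specific features reduce its variance. See Appendix C for the proof.

### 5.3 The Cost of Nullifying Features

The general features alone allow error $\frac1\pi\arccos\sqrt\gamma$, and all of modality $b$ allows $\frac1\pi\arccos\sqrt{\gamma+\beta}$. We say that a learner *succeeds* if, with probability at least $2/3$, its error is at most

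$$\tfrac1\pi\arccos\sqrt{\gamma+\beta/2}.\tag{3}$$

Success therefore means recovering half of the student's own specific signal.

Nullify a set of coordinates of $z^{sa}$ that carries a fraction $r\in[0,1]$ of the variance $\alpha$. Let $\tilde x^a$ be the remaining teacher input, and put

$$\tilde\eta=\Pr(y=1\mid\tilde x^a),\qquad u=\beta+r\alpha.$$

**Theorem 3** (Sample complexity). *Let $d_b\ge\max\{d_0,28\}$. There is an absolute constant $C\ge1$ such that the following hold.*

*(a) Let $0<\rho\le1/2$ satisfy $(1-2\rho)^2\ge2\rho^2\gamma\ln(C/\beta)$. Let $f(\tilde x^a)\in[0,1]$ satisfy $\mathbb E(f-\tilde\eta)^2\le\beta/C$. With the teacher*

$$T^\circ=\operatorname{clip}\left(\frac{\bar q-\rho f}{1-\rho}\right),$$

*the logistic student succeeds whenever $n\ge Cd\sqrt u/\beta$.*

*(b) Consider any algorithm that sees $n$ samples of $(\tilde x^a,x^b,y)$, knows the model except for the direction of $w_b$, and outputs a linear classifier $\operatorname{sign}(\theta^\top x^b)$. If it succeeds for every direction, then $n\ge d_b\sqrt u/(6\beta)$.*

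See Appendix D for the proof. The condition on $\rho$ holds for all $\rho\le1/2$ when $\gamma=0$. It always holds when $\rho$ is a small multiple of $1/\sqrt{\ln(C/\beta)}$.

For a fixed teacher, the logistic student's success probability does not depend on the direction of $w_b$, by rotation invariance. So (b) applies to every teacher and every $\rho$, and we obtain Table 2.

**Table 2.** Samples needed for success, with the teacher and $\rho$ chosen optimally.

| Information used | Samples |
|---|---|
| Modality-general teacher | $\Theta(d\sqrt{\alpha+\beta}/\beta)$ |
| Teacher with a fraction $r$ nullified | $\Theta(d\sqrt{r\alpha+\beta}/\beta)$ |
| Unrestricted teacher | $\Theta(d/\sqrt\beta)$ |
| Any algorithm given both raw modalities | $\Theta(d/\sqrt\beta)$ |

Deletion costs a factor of order $\sqrt{1+\alpha/\beta}$. This factor is unbounded and depends only on the two specific regions of the MVD. The teacher that attains it can be much worse than chance: for $r=0$ and $f=\eta$, the accuracy of $T^\circ$ is at most $0.37+10\sqrt\beta$, whatever $\gamma$ is.

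### 5.4 A Fast Teacher Must Be Wrong

Could an accurate teacher achieve the same gain? Draw two examples that share $z^0$ and are otherwise independent. Define the conditional AUC by

$$\mathrm{AUC}(T)=\mathbb E\left[\mathbf 1\{T_1>T_2\}+\tfrac12\mathbf 1\{T_1=T_2\}\ \middle|\ y_1=1,\ y_2=0\right].$$

It equals $1/2$ for modality-general teachers. When $d_0=0$ it is the ordinary AUC.

**Theorem 4** (Necessity of reversal). *For every $\tau\in(0,1]$ there is $c_\tau>0$ with the following property. Let $d_b\ge\max\{d_0,28\}$ and $0<\rho\le1$, and let $T$ be any teacher with*

$$\|\mathbb E[Uz^0]\|\le(1-\tau)c_0.\tag{4}$$

*If the logistic student succeeds, then*

$$n\ \ge\ c_\tau\,\mathrm{AUC}(T)\cdot\frac{d_b\sqrt{\alpha+\beta}}{\beta}.$$

See Appendix E for the proof. The last factor is the sample complexity of the best modality-general teacher. Saving a factor $M$ therefore forces $\mathrm{AUC}(T)=O_\tau(1/M)$.

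Condition (4) excludes saturated targets. Its left side never exceeds $c_0$, and it reaches $c_0$ only when $U$ is the indicator of a halfspace in $z^0$. By Lemma 1 below, *every* teacher satisfies (4) with $\tau=\rho(1-\sqrt\gamma)$, and with $\tau=1$ if $d_0=0$.

## 6 Conclusion and Future Work

Deleting modality-specific features is optimal for label-free distillation, but it can waste an unbounded factor in samples when labels are used. In the Gaussian MVD, standard KD with a reversed teacher meets criterion (3) as efficiently as any algorithm that sees both modalities, up to a constant.

Our results concern binary labels, independent feature blocks and a teacher prepared on separate data, whose cost we do not count. We ran no experiments. Future work includes (i) removing condition (4), (ii) treating teachers trained on the student's own sample, and (iii) testing reversal on real multimodal data.

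## Appendix A: Proof of Theorem 1

Part (a) is a purification argument in the spirit of Dvoretzky et al. (1951). Part (c) uses the classical extremality of monotone couplings (Tchen, 1980).

**(a)** Partition the range of $z^0$ into $m$ cells of equal probability. Draw independent copies $\omega_1,\dots,\omega_m$ of $z^{sa}$, and set $T_\omega(z^0)=T(z^0,\omega_j)$ on cell $j$. Each $T_\omega$ is modality-general.

Suppose the $n$ samples fall in distinct cells. Then the student's data under $T_\omega$, averaged over $\omega$, have the same law as under $T$. Hence

$$\mathbb E_\omega\mathcal R_n(T_\omega)\le\mathcal R_n(T)+\frac{n^2}{m}\sup\Lambda.$$

Some $\omega$ satisfies this bound. Let $m\to\infty$.

For (b) and (c), change the teacher on one sample at a time. Condition on the other samples and on the current $x^b$. It then suffices to compare $\mathbb E[\chi(U)\mid x^b]$ for a convex $\chi:[0,1]\to\mathbb R$.

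**(b)** If $\bar T\in\{0,1\}$, then $T=\bar T$ almost surely given $x^b$. Otherwise $\bar U=\rho y+(1-\rho)\bar T$ lies in $(0,1)$. A subgradient of $\chi$ at $\bar U$ can be written $a_0+a_1y$ with $a_1\ge0$. Therefore

$$\mathbb E[\chi(U)-\chi(\bar U)\mid x^b]\ge(1-\rho)a_1\,\mathbb E[\psi(A,x^b)(T-\bar T)\mid x^b].$$

After averaging over $\zeta$, the factor $T-\bar T$ is nondecreasing in $A$ and has mean zero. The right side is nonnegative by Chebyshev's association inequality.

**(c)** Write $\chi(U)=\chi((1-\rho)T)+yD(T)$, where

$$D(t)=\chi(\rho+(1-\rho)t)-\chi((1-\rho)t)$$

is nondecreasing. The first term has the same conditional mean for $T$, $T^\uparrow$ and $T^\downarrow$. The second has conditional mean $\mathbb E[\psi(A,x^b)D(T)\mid x^b]$. For fixed marginal laws, the mean of a product is smallest when the factors are oppositely ordered and largest when they are similarly ordered. These two cases are $T^\downarrow$ and $T^\uparrow$. ∎

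## Appendix B: Lemmas for the Gaussian MVD

From now on write $x=x^b$ and $H(\theta)=\mathbb E[\sigma'(\theta^\top x)xx^\top]$.

**Lemma 1.**

*(i) $\mathbb E[\sigma(\theta^\top x)x]=h(\|\theta\|)\theta$, and $t\,h(t)$ increases strictly and continuously from $0$ to $c_0$.*

*(ii) $\mathbb E[Ux]=\rho c_0w+(1-\rho)(\mathbb E[Tz^0],0)$, and $\|\mathbb E[Tz^0]\|\le c_0$.*

*(iii) $H(\theta)$ acts on $\theta^\perp$ as multiplication by $h(\|\theta\|)\le1/4$. It is $1$-Lipschitz in operator norm. For $\|\theta\|\le R$ it satisfies $H(\theta)\succeq m_RI$, with $m_R>0$ independent of $d$.*

*(iv) If $\rho\le1/2$, then $\sqrt2\rho\le k\le2\rho$.*

*Proof.* Part (i) is Gaussian integration by parts, which also gives $t\,h(t)=\mathbb E[N\sigma(tN)]$.

For (ii), we have $\mathbb E[yx]=c_0w$, and $T$ is independent of $z^{sb}$. For a unit vector $v$, $\mathbb E[Tv^\top z^0]\le\mathbb E N_+=c_0$.

For (iii), the eigenvalues of $H(\theta)$ are $h(\|\theta\|)$ and $\mathbb E[N^2\sigma'(\|\theta\|N)]$. Both are positive and decreasing in $\|\theta\|$. By Cauchy–Schwarz, the Lipschitz constant is at most $\sqrt3\sup|\sigma''|<1$.

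For (iv), $h\le1/4$ gives $k\ge4c_0\rho\ge\sqrt2\rho$. Since $\sigma'(t)\ge\frac14e^{-t^2/4}$, we have $h(2\rho s)\ge\frac14\sqrt{2/3}>c_0/2$. So $k\le2\rho$ by (i). ∎

**Lemma 2.** *For $R,\delta>0$ there are $K,\kappa>0$, depending only on $R$ and $\delta$, with the following property. If $n\ge Kd$, then with probability at least $1-Ke^{-\kappa n}$ the following holds simultaneously for all targets and all $\|\theta\|\le R$. If $g=-\nabla L_n(\theta)$ has $\|g\|\le\kappa$, then $L_n$ has a unique minimizer and*

$$\|\hat\theta-\theta-H(\theta)^{-1}g\|\le\delta\|g\|.$$

*Proof.* We use two standard facts (Vershynin, 2018, Chapters 4 and 8, together with the bounded differences inequality). Fix any accuracy and let $n/d$ be large. Outside an event of probability exponentially small in $n$, the sample covariance is that close to $I$. Likewise, empirical frequencies are uniformly that close to probabilities over any given class of VC dimension $O(d)$.

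The Hessian $H_n(\theta)$ of $L_n$ does not involve the targets. We claim that for any fixed $\epsilon>0$, these facts give $\sup_\theta\|H_n(\theta)-H(\theta)\|\le\epsilon$.

Let $a$ be either $\sigma'$ or $\frac14-\sigma'$, and let $v$ be a unit vector. Then

$$a(\theta^\top x)\min\{(v^\top x)^2,M\}=\int_0^{1/4}\!\!\int_0^M\mathbf 1\{a(\theta^\top x)>t_1,\ (v^\top x)^2>t_2\}\,dt_2\,dt_1.$$

These events are Boolean combinations of four halfspaces, so they form a class of VC dimension $O(d)$. Choose $M$ with $\mathbb E(N^2-M)_+\le\epsilon$, and take accuracy $\epsilon/M$ for the frequencies. Then the sample mean of $a(\theta^\top x)(v^\top x)^2$ is at least its expectation minus $\epsilon/2$, uniformly in $\theta$ and $v$. The choice $a=\sigma'$ gives the lower bound on $H_n$. The other choice, combined with the sample covariance bound, gives the upper bound.

Put $m=m_{R+1}$ and take $\epsilon,\kappa<m/2$. On the unit ball around $\theta$ we have $H_n\succeq\frac m2I$, so the outward derivative of $L_n$ on its boundary is positive. Hence there is a unique minimizer, it lies in this ball, and $\|\hat\theta-\theta\|\le2\|g\|/m$.

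Finally, $g=\bar H(\hat\theta-\theta)$, where $\bar H$ is the average of $H_n$ over the segment from $\theta$ to $\hat\theta$. We have $\|\bar H-H(\theta)\|\le\epsilon+2\kappa/m$. So the quantity to be bounded is at most $2m^{-2}(\epsilon+2\kappa/m)\|g\|$. Take $\epsilon$ and $\kappa$ small. ∎

**Lemma 3.** *Resample a set of coordinates that carries variance $u>0$ of $G+A+B$, and let $y'$ be the new label. Then*

$$0.45\sqrt u\le\Pr(y\ne y')=\frac{\arccos(1-u)}{\pi}\le\frac{\sqrt u}2,\qquad \mathbb E[(y-y')^2\|x\|^2]\le\frac{(d+2)\sqrt u}{2}.$$

*Proof.* The two scores have correlation $1-u$, which gives the equality. The bounds on it follow from $\arccos(1-u)=2\arcsin\sqrt{u/2}$.

Let $Z$ be the projection of the whole Gaussian vector, including the new coordinates, onto the plane spanned by the two scores. The event $y\ne y'$ depends only on the direction of $Z$, which is independent of $\|Z\|$. Also $\mathbb E[\|x\|^2\mid Z]\le d+\|Z\|^2$ and $\mathbb E\|Z\|^2=2$. ∎

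**Lemma 4.** *Let $S(u)$ be the conditional entropy of $y$, in nats, when a Gaussian component of the score with variance $u$ is unobserved and the independent remainder is observed. For $0\le u'\le u\le1$,*

$$S(u)-S(u')\le\tfrac34\big(\sqrt u-\sqrt{u'}\big).$$

*Proof.* Represent the score as $X_1$ for a Brownian motion $X$. Then $S(u)$ is the mean binary entropy of the martingale $\Phi(X_t/\sqrt{1-t})$ at $t=1-u$. Itô's formula gives

$$S'(u)=\frac1{2u}\,\mathbb E\frac{\Phi'(Z)^2}{\Phi(Z)(1-\Phi(Z))},\qquad Z\sim\mathcal N\Big(0,\frac{1-u}u\Big).$$

Pólya's inequality states that $(2\Phi(z)-1)^2\le1-e^{-2z^2/\pi}$. It holds because a centered square has less Gaussian mass than the centered disc of equal area. It bounds the ratio above by $\frac2\pi e^{-(1-2/\pi)Z^2}$. Consequently,

$$S'(u)\le\frac1{\pi\sqrt u\,\sqrt{u+(2-4/\pi)(1-u)}}\le\frac3{8\sqrt u}.$$

Integrate, using the continuity of $S$ on $[0,1]$. ∎

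## Appendix C: Proof of Theorem 2

Constants in this appendix may depend on the model and on $\rho$, but not on the teacher.

**Step 1: an expansion that is uniform over teachers.** By Lemma 1(ii),

$$\rho c_0\sqrt\beta\le\|\mathbb E[Ux]\|\le c_0(1-\rho+\rho s)<c_0.$$

By Lemma 1(i), the population loss has a minimizer $\theta_T$ that is a positive multiple of $\mathbb E[Ux]$ and depends continuously on it. Its norm is bounded above and away from zero. Since $\|P(v,0)\|^2\ge\beta\|v\|^2/s^2$ for $v\in\mathbb R^{d_0}$,

$$\|\mathbb E[Tz^0]\|=O(\|P\theta_T\|).\tag{5}$$

If $\mathbb E[Tz^0]=0$, then $\theta_T=kw$.

Take any teachers $T_n$, and put $\theta_n=\theta_{T_n}$ and $g=-\nabla L_n(\theta_n)$. This is an average of centered i.i.d. vectors with norms at most $\|x_i\|$, so $\mathbb E\|g\|^4=O(n^{-2})$. Apply Lemma 2 with $\delta=\delta_n\to0$ sufficiently slowly, and intersect its event with $\{\|g\|\le n^{-1/8}\}$. On an event $\Omega_n$ of probability $1-o(1/n)$, we get

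$$\hat\theta=\theta_n+H(\theta_n)^{-1}g+O(\delta_n\|g\|).\tag{6}$$

The excess error at angle $\phi$ is at least $\frac s{2\pi}\sin^2\phi$. As $\phi\to0$, it is asymptotic to $\frac s{2\pi\sqrt\alpha}\sin^2\phi$. Since $\sin\phi=\|P\hat\theta\|/\|\hat\theta\|$, equation (6) gives

$$\|P\theta_n\|^2=O(\mathcal E_n(T_n)+1/n).\tag{7}$$

Together with (5), this proves the first claim of (a).

Now suppose that $\|P\theta_n\|=O(n^{-1/2})$. Then $\theta_n\to kw$ by (5), and $\phi\to0$ uniformly on $\Omega_n$. Project (6) by $P$, square it and take expectations. The fourth-moment bound lets us remove the indicator of $\Omega_n$. Using $\mathbb Eg=0$ and $PH(kw)^{-1}=P/h(ks)$, we obtain

$$n\mathcal E_n(T_n)=\frac1{2\pi k^2s\sqrt\alpha}\left(n\|P\theta_n\|^2+\frac{V(T_n)}{h(ks)^2}\right)+o(1).\tag{8}$$

As $k\,h(ks)=\rho c_0$, the rest of (a) follows.

**Step 2: optimization.** Put $\bar W=\mathbb E[W\mid x^a]$, and note that $\bar W\ge d_b-1\ge1$. Let $t_\lambda$ be the expression inside the clip in (2), and let $T_\lambda=\operatorname{clip}(t_\lambda)$.

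The function $T_\lambda$ is invariant under orthogonal maps of $z^0$ that fix $w_0$. So $\mathbb E[T_\lambda z^0]$ is a multiple of $w_0$. If $\gamma=0$, take $\lambda=0$. Otherwise $\mathbb E[T_\lambda G]$ is continuous in $\lambda$ and tends to $\pm c_0\sqrt\gamma$ as $\lambda\to\pm\infty$, so it vanishes for some $\lambda$. This defines $T^\star$.

Completing the square gives

$$V(T)-2\lambda(1-\rho)\mathbb E[TG]=(1-\rho)^2\,\mathbb E[\bar W(T-t_\lambda)^2]+\text{const}.$$

For $T\in[0,1]$ we have $(T-t_\lambda)^2\ge(T^\star-t_\lambda)^2+(T-T^\star)^2$. Hence

$$V(T)\ge V(T^\star)+(1-\rho)^2\,\mathbb E(T-T^\star)^2+2\lambda(1-\rho)\mathbb E[TG].\tag{9}$$

Along any subsequence with $n\mathcal E_n(T_n)$ bounded, (5) and (7) show that $\mathbb E[T_nG]\to0$ and that (8) applies. Then (8) and (9) prove (b).

**Step 3: the shape of $T^\star$.** The function $t_\lambda$ depends only on $(z^0,A)$ and is continuous. It is strictly decreasing in $A$, because $A$ enters only through $-\rho\,\mathbb E[Wy\mid x^a]$. At $(z^0,A)=(0,0)$ it equals $1/2$, by the symmetry $z^{sb}\mapsto-z^{sb}$. So $T^\star$ is reversed, and it is strictly decreasing in $A$ on an open set.

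Since $\eta$ is strictly increasing in $A$, the functional

$$T\mapsto\mathbb E\big[T(\eta-\mathbb E[\eta\mid z^0])\big]$$

is negative at $T^\star$. It is nonnegative on aligned teachers and continuous in $L^2$. Thus aligned teachers cannot converge to $T^\star$.

If $\gamma=0$, then $W$ is independent of $B$ given $x^a$. So $\mathbb E[W(q-\rho y)\mid x^a]=\bar W(\frac12-\rho\eta)$, which completes (c). ∎

**Derivation of (1) and Table 1.** When $d_0=0$, $W\sim\chi^2_{d-1}$ is independent of $(y,T,q)$. Put $\tilde q=q-\frac12$, which is centered and independent of $T$. At $\rho=1/2$ we have $U-q=\frac12(y+T-1)-\tilde q$ and $|y+T-1|=p_T$. Part (a) now gives (1) with $b=4\mathbb E[y\tilde q]-4\mathbb E\tilde q^2$.

Both $\tilde q$ and $\mathbb E[y\mid B]-\frac12$ have the sign of $B$, and $|\tilde q|\le|B|/4$. Hence $0\le4\mathbb E[y\tilde q]\le c_0\beta$ and $4\mathbb E\tilde q^2\le\beta/4$, so $|b|\le\beta/2$.

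By Lemma 3, $\mathbb E|y-\eta|=2\mathbb E(y-\eta)^2=\arccos(\alpha)/\pi$. The three values of $\mathbb Ep_T^2$ are therefore $1-\frac{3\arccos\alpha}{2\pi}$, $\frac14$ and $\frac{\arccos\alpha}{2\pi}$.

## Appendix D: Proof of Theorem 3

**(a)** Put $\Delta=(1-\rho)T^\circ-(\bar q-\rho\tilde\eta)$, so that

$$U-q=\rho(y-\tilde\eta)-(q-\bar q)+\Delta.\tag{10}$$

We first bound $\Delta$. By Lemma 1(iv), $|\bar q-\frac12|\le\rho|G|/2$. The distance of $\bar q-\rho f$ from $[0,1-\rho]$ is at most $(|\bar q-\frac12|-\frac12+\rho)_+$. Therefore

$$|\Delta|\le\frac\rho2\Big(|G|-\frac{1-2\rho}\rho\Big)_++\rho|f-\tilde\eta|.$$

The first term vanishes if $\gamma=0$. Otherwise put $\ell=(1-2\rho)/(\rho\sqrt\gamma)$, so that $e^{-\ell^2/2}\le\beta/C$ by assumption. For $j=2,4$, shifting the Gaussian density gives $\mathbb E(|N|-\ell)_+^j\le e^{-\ell^2/2}\,\mathbb EN^j$. Since also $|f-\tilde\eta|\le1$,

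$$\|\Delta\|_{L^2}\le\tfrac32\rho\sqrt{\beta/C},\qquad\|\Delta\|_{L^4}\le2\rho\beta^{1/4}.$$

Let $g=-\nabla L_n(kw)=\frac1n\sum_i(U_i-q_i)x_i$. By Lemma 1,

$$\mathbb E[\rho(y-\tilde\eta)x]=(0,\rho c_0w_b)=\mathbb E[(q-\bar q)x].$$

Thus $\|\mathbb Eg\|=\|\mathbb E[\Delta x]\|\le\|\Delta\|_{L^2}$.

For the variance, bound the three terms of (10) separately. The first is handled by Jensen's inequality and Lemma 3. The second satisfies $(q-\bar q)^2\le\frac{\rho^2}4(B^2+\beta)$. For the third, use Cauchy–Schwarz. This gives

$$\mathbb E[(U-q)^2\|x\|^2]\le3(d+2)\rho^2\Big(\frac{\sqrt u}2+\frac\beta2+4\sqrt\beta\Big)\le15(d+2)\rho^2\sqrt u.$$

For $n\ge Cd\sqrt u/\beta$, it follows that $\mathbb E\|g\|^2\le20\rho^2\beta/C$. Note also that $n\ge Cd$ and $\|kw\|\le1$.

Apply Markov's inequality and Lemma 2 with $R=\delta=1$. For a large absolute $C$, with probability at least $2/3$,

$$\|\hat\theta-kw\|\le\rho\sqrt\beta\le k\sqrt{\beta/2}.$$

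The angle $\phi$ is then acute and $s^2\sin^2\phi\le\beta/2$. Hence $s\cos\phi\ge\sqrt{\gamma+\beta/2}$, which gives (3).

**(b)** Let $v=w_b/\sqrt\beta$ be uniform on the unit sphere. Let $\hat v$ be the direction of the specific block of the output. By Cauchy–Schwarz,

$$s^2\cos^2\phi\le\gamma+\beta(v^\top\hat v)^2.$$

So (3) requires a nonzero specific block with

$$|v^\top\hat v|\ge1/\sqrt2.\tag{11}$$

For a fixed $\hat v$, the spherical cap bound states that $\Pr(|v^\top\hat v|\ge t)\le2e^{-d_bt^2/2}$ (Ball, 1997).

We use Fano's inequality in the following form (Duchi & Wainwright, 2013). If every fixed output is good with prior probability at most $p$, then

$$I(v;\text{data})\ge\Pr(\text{output is good})\ln(1/p)-\ln2.$$

With $p=2e^{-d_b/4}$ and $d_b\ge28$, this gives $I\ge d_b/6-\frac53\ln2\ge d_b/8$.

The inputs are independent of $v$, and the samples are i.i.d. given $v$. So each sample contributes at most the entropy of $y$ given $\tilde x^a$ minus its entropy given $(\tilde x^a,x,v)$. By Lemma 4,

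$$I\le n\big(S(u)-S(u-\beta)\big)\le\frac{3n\beta}{4\sqrt u}.$$

The two bounds give $n\ge d_b\sqrt u/(6\beta)$. ∎

**Accuracy of $T^\circ$.** Take $r=0$ and $f=\eta$. Then $T^\circ-\frac12$ has the sign of $(\bar q-\frac12)-\rho(\eta-\frac12)$. Since $|\bar q-\frac12|\le\rho|G|/2$, a correct prediction requires $|G|+2|y-\eta|\ge1$. By Markov's inequality and Lemma 3, this has probability at most

$$\Pr(|N|\ge0.9)+20\,\mathbb E|y-\eta|\le0.37+10\sqrt\beta.$$

## Appendix E: Proof of Theorem 4

We compare the student's targets with targets that carry no information about $w_b$. Correctly ranked pairs leave a residual that no fit on the general features can remove. This residual creates isotropic noise that hides the direction of $w_b$.

Put $a=\mathrm{AUC}(T)\sqrt{\alpha+\beta}\le1$. Suppose that the student succeeds with $n<\epsilon\,a\,d_b/\beta$. We derive a contradiction for small $\epsilon=\epsilon(\tau)$. Below, $o(1)$ refers to $\epsilon\to0$ and is uniform in everything except $\tau$.

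Theorem 3(b), with nothing nullified, gives $n\ge d_b/(6\sqrt\beta)$. Hence $a>\sqrt\beta/(6\epsilon)$ and

$$n\ge an\ge\frac{d_b}{36\epsilon}\ge\frac d{72\epsilon}.\tag{12}$$

Let $y'$ be the label after resampling $z^{sb}$, and put $U'=\rho y'+(1-\rho)T$. The pair $(z^0,U')$ has the law of $(z^0,U)$ and is independent of $z^{sb}$.

**Step 1: a fit on the general block.** Consider logistic regression of $U'$ on $z^0$. By (4) and Lemma 1(i), its population minimizer has norm at most some $R=R(\tau)$. The empirical gradient there has second moment at most $d_0/n=o(1)$. By Lemma 2 in dimension $d_0$, with probability $1-o(1)$ the empirical minimizer exists and has norm at most $R+1$.

Pad this minimizer with zeros to obtain $\theta'\in\mathbb R^d$. If $d_0=0$, take $\theta'=0$. Define the residuals $\xi_i=U_i'-\sigma(\theta'^\top x_i)$. They are independent of the vectors $z_i^{sb}$, and $\sum_i\xi_iz_i^0=0$.

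**Step 2: the residuals are large.** We may generate $U_i'$ by drawing two conditionally independent copies given $z_i^0$ and choosing one by a fair coin. Let $J$ be the set of indices at which the two copies differ by at least $\rho$.

An index belongs to $J$ whenever the two labels differ and the teacher does not rank them wrongly. By Lemma 3, this has probability at least $0.45a$. By (12) and Chernoff's bound, $|J|\ge0.4an$ with probability $1-o(1)$.

Condition on the $z_i^0$ and on both copies. For $i\in J$, let $\mu_i\in(0,1)$ be the midpoint of the copies. As $\vartheta$ ranges over $\mathbb R^{d_0}$, consider the patterns

$$\big(\mathbf 1\{\vartheta^\top z_i^0\ge\sigma^{-1}(\mu_i)\}\big)_{i\in J}.$$

They come from homogeneous halfspaces in dimension $d_0+1\le d$. By Sauer's lemma there are at most $(e|J|/d)^d$ of them.

For a fixed pattern, each coin has probability $1/2$ of choosing the copy on the opposite side of $\mu_i$ from $\sigma(\vartheta^\top z_i^0)$. Such a choice leaves a residual of magnitude at least $\rho/2$. By Hoeffding's inequality, fewer than $|J|/4$ coins do so with probability at most $e^{-|J|/8}$.

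By (12), the union bound over patterns is $o(1)$. Thus, with probability $1-o(1)$,

$$\frac1n\sum_i\xi_i^2\ge\frac{a\rho^2}{40}.\tag{13}$$

**Step 3: noise dominates the gradient.** For the true targets, $-\nabla L_n(\theta')=g_1+g_2$, where

$$g_1=\Big(0,\ \frac1n\sum_i\xi_iz_i^{sb}\Big),\qquad g_2=\frac\rho n\sum_i(y_i-y_i')x_i.$$

Given the residuals, the specific block of $g_1$ is $\mathcal N\big(0,n^{-2}\sum_i\xi_i^2\,I_{d_b}\big)$. For $d_b\ge28$, a $\chi^2_{d_b}$ variable lies in $[d_b/4,4d_b]$ with probability at least $0.99$. Combine this with (13), the bound $|\xi_i|\le1$ and the cap bound. With probability at least $0.9-o(1)$,

$$\frac{\rho^2\beta}{160\epsilon}\le\frac{a\rho^2d_b}{160n}\le\|g_1\|^2\le\frac{4d_b}n\le144\epsilon,\qquad|(0,v)^\top g_1|\le0.6\|g_1\|,$$

where $v=w_b/\sqrt\beta$.

On the other hand, $\mathbb Eg_2=(0,\rho c_0w_b)$. Lemma 3 and $n\ge d_b/(6\sqrt\beta)$ give

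$$\mathbb E\|g_2\|^2\le\rho^2\Big(c_0^2\beta+\frac{(d+2)\sqrt\beta}{2n}\Big)\le7\rho^2\beta.$$

So $\|g_2\|^2\le70\rho^2\beta$ with probability at least $0.9$. When both events hold, $\|g_2\|=O(\sqrt\epsilon)\|g_1\|$.

**Step 4: the student follows the noise.** Apply Lemma 2 at $\theta'$, with radius $R+1$ and $\delta=0.1$. Since $g_1\perp\theta'$, Lemma 1(iii) gives $H(\theta')^{-1}g_1=g_1/h_1$, where $h_1=h(\|\theta'\|)\le1/4$. For small $\epsilon$,

$$\|h_1(\hat\theta-\theta')-g_1\|\le\frac14\Big(0.1\|g_1+g_2\|+\frac{\|g_2\|}{m_{R+1}}\Big)\le0.05\|g_1\|.$$

The specific block of $\theta'$ is zero. Hence the direction $\hat v$ of the specific block of $\hat\theta$ satisfies

$$|v^\top\hat v|\le\frac{0.65}{0.95}<\frac1{\sqrt2}.$$

So the necessary condition (11) fails with probability at least $0.8-o(1)$. For small $\epsilon$ this contradicts success, and the theorem holds with $c_\tau=\epsilon$. ∎

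**Remarks.** First, we do not assume the MVD decision rule of Xue et al. (2023), under which each modality alone determines the label. Their Gaussian experiment does not assume it either, and under that rule the student has no label noise to cancel. Second, criterion (3) measures learning beyond the shared features. A modality-general teacher can still bring a student quickly to the error $\frac1\pi\arccos\sqrt\gamma$, in agreement with MFH. Theorems 3 and 4 describe the cost of going further.
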